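# Tracking a Smooth Convex Black-Box Constraint from Exact Values with Optimal Horizon-Free Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study load tracking for a plant whose smooth convex cost and $m$ constraints are black boxes. In each round, an arbitrary target from a fixed box is announced for the constraints. The controller applies one $d$-dimensional input, observes the exact function values there, and pays the cost plus a quadratic penalty on the violation. Regret is measured against the best input for each round's target.

For one constraint, we give a deterministic algorithm with total regret $O(d\sqrt{\log d})$ over an infinite horizon. This is optimal: for large $d$ and $T\ge 2d$ rounds, the minimax regret of randomized algorithms is $\Theta\big(d\sqrt{\log\min\{T/d,d\}}\big)$. Under a uniform Slater condition, the upper bound also holds for the signed cumulative excess cost and violation of the unpenalized problem.

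For fixed $m\ge2$ and large $d$, the minimax regret is $\Theta\big(d^{2/(m+1)}T^{(m-1)/(m+1)}\big)$ when $d\le T\le d^2$. As $T\to\infty$, it grows polynomially, with an exponent within $4/(d-m-1)$ of $(3m-4)/(3m+2)$.

## 1 Introduction

This paper concerns a sequence of constrained problems
$$
\min_{x\in\mathcal X}\ \phi_0(x)\quad\text{s.t.}\quad \phi(x)\le b_t,\qquad t=1,2,\dots, \tag{1}
$$
where $\mathcal X\subset\mathbb R^d$ is convex and compact, and $\phi_0$ and $\phi=(\phi_1,\dots,\phi_m)$ are unknown smooth convex functions. The motivating example is the load tracking task of Zhou, Jin, Gao, Wang and Song [1]. An aggregator adjusts many loads so that the total power, a single black-box constraint, stays below a target. In operation this target keeps changing. Moreover, every evaluation is an input applied to the real system, so a poor evaluation has a price. We ask how large the total price of not knowing the plant must be.

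For a fixed target, much is known about the number of evaluations. The coordinate extra-gradient method of [1] reaches accuracy $\epsilon$ with $O(d/\epsilon)$ values. Zhang and Lan [2] showed that $O(1/\sqrt\epsilon)$ gradient evaluations suffice, and Abronin et al. [3] developed a gradient-free stochastic version. For smooth convex minimization from exact values, Dorn et al. [4] proved the randomized lower bound $\Omega(d\min\{d,1/\sqrt\epsilon\})$; see [5] for deterministic methods. These results neither charge for the loss at the query points nor let the target move.

Changing problems are usually studied through regret. Dynamic regret bounds for constrained bandit optimization grow with the variation of the optimal inputs [6], which can be linear in $T$ here. Contextual methods avoid this dependence, but their bounds grow with the horizon, both with noisy values [7] and with exact gradients [8]. The results closest in spirit concern noiseless contextual search. There, bounded loss is possible for a hidden linear function [9], while for a hidden Lipschitz function the loss is logarithmic with one context dimension and polynomial with more [10]. In those problems the action is a single number. In (1), each target calls for the solution of a $d$-dimensional convex program.

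A natural approach is to solve the problem on a grid of targets and then reuse the solutions. For $m=1$, charging a constant for each evaluation gives regret $O(\sqrt{dT})$. We show that the dependence on $T$ can be removed. The results below are for exact values and the quadratic-penalty loss of Section 2. They are collected in Table 1.

- For one constraint, we obtain regret $O(d\sqrt{\log d})$ on every infinite target sequence. Under a uniform Slater condition, a multiplier update transfers this bound to the signed cumulative cost and violation of (1).
- For large $d$, we prove a matching lower bound for randomized algorithms at every horizon $T\ge2d$. A constant target costs only $O(d)$, so the factor $\sqrt{\log d}$ is caused by tracking.
- For $m\ge2$ and large $d$, we determine the minimax regret for $d\le T\le d^2$, and we nearly determine its exponent as $T\to\infty$. In particular, when $d\ge m+18$, bounded regret is possible if and only if $m=1$.

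**Table 1.** Minimax regret for fixed $m$ and large $d$, with $p_m=\frac{3m-4}{3m+2}$.

| Constraints | Horizon | Upper bound | Lower bound |
|---|---|---|---|
| $m=1$ | $T\ge 2d$ | $d\sqrt{\log\min\{T/d,d\}}$ | the same |
| $m\ge2$ | $d\le T\le d^2$ | $d^{\frac2{m+1}}T^{\frac{m-1}{m+1}}$ | the same |
| $m\ge2$ | $T\to\infty$ | $d^2\,T^{p_m}\log T$ | $T^{p_m-4/(d-m-1)}$ |

Section 2 fixes the model. Sections 3 and 4 present the two algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

*Notations.* We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_A^2=v^\top Av$. The positive part $[\cdot]_+$ is taken componentwise, $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$, and $e_i$ is a coordinate vector. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $m$ and on the number $B$ below, as do the constants in $O,\Omega,\Theta$.

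### 2.1 Problem Formulation and Assumptions

In round $t$, the algorithm sees $b_t$, chooses $x_t\in\mathcal X$, and observes $\phi_0(x_t),\dots,\phi_m(x_t)$. It makes no other evaluations. Computation is not counted.

**Assumption 1.** The known set $\mathcal X$ is convex and compact, has nonempty interior, and lies in the unit ball.

**Assumption 2.** Each $\phi_l$ is convex and continuously differentiable. On $\mathcal X$, we have $|\phi_l|\le1$ and $\|\nabla\phi_l\|\le1$, and $\nabla\phi_l$ is $1$-Lipschitz.

**Assumption 3.** The targets lie in $\mathcal B=[-B,B]^m$ for a fixed $B\ge1$.

The second experiment in [1] prices deviations from the target quadratically. We use the one-sided version of that price, and define the loss, the excess loss and the regret by
$$
F_b(x)=\phi_0(x)+\tfrac12\|[\phi(x)-b]_+\|^2,\qquad
\Delta(x,b)=F_b(x)-\min_{\mathcal X}F_b,\qquad
\mathcal R_T=\sum_{t=1}^T\Delta(x_t,b_t).
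$$
For $b\in\mathcal B$, the function $F_b$ is convex, $L$-Lipschitz and $L$-smooth on $\mathcal X$, with $L=1+m(B+2)$. Hence $0\le\Delta\le2L$.

The minimax regret is
$$
\mathcal R_T^*=\sup_{\mathcal X}\ \inf_{\text{algorithm}}\ \sup_{\text{plant, targets}}\mathbb E[\mathcal R_T].
$$
Algorithms may be randomized, and are measurable rules defined on all histories. Since $\Delta\ge0$, $\mathcal R_T^*$ is nondecreasing in $T$. Our algorithms are deterministic, so their guarantees also hold for adaptively chosen targets.

**Lemma 1.** Let $x\in\mathcal X$ and $b,b'\in\mathcal B$.

(a) $\Delta(x,b')\le2\Delta(x,b)+\|b-b'\|^2$.

(b) If $x\pm w\in\mathcal X$, then $\Delta(x+w,b)\le2\Delta(x,b)+L\|w\|^2$.

*Proof.* As a function of $b\in\mathbb R^m$, $F_b(x)$ is $1$-smooth. Also, $\min_{\mathcal X}F_b$ is convex in $b$, because $F_b(x)$ is jointly convex. Therefore
$$\Delta(x,b')+\Delta(x,2b-b')\le2\Delta(x,b)+\|b-b'\|^2.$$
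Dropping the second term, which is nonnegative, gives (a). The same argument with $L$-smoothness in $x$ gives (b). ∎

### 2.2 Zeroth-Order Gradient Estimator

We use the coordinate estimator of [1], shifted so that all queries lie in $\mathcal X$. One observation at $x$ determines $F_b(x)$ for every $b$. An estimate of $\nabla F_b$ can therefore be assembled over rounds with different targets.

**Lemma 2.** Let $\tilde x\in\mathcal X$, $b\in\mathcal B$ and $\delta>0$. There are $d+1$ explicit points of $\mathcal X$, each with excess at most $\Delta(\tilde x,b)+\delta$ for the target $b$, whose values give a vector $g$ with $\|g-\nabla F_b(\tilde x)\|\le\delta$.

*Proof.* Let $\mathcal X$ contain the ball with center $x^\circ$ and radius $r^\circ$. Put $r=\min\{1,\delta/(3L\sqrt d)\}$ and
$$
p_0=(1-r)\tilde x+rx^\circ,\qquad p_i=p_0+rr^\circ e_i,\qquad g_i=\frac{F_b(p_i)-F_b(p_0)}{rr^\circ}.
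$$
These points lie in $\mathcal X$, within $2r$ of $\tilde x$. By smoothness, the gradient error is at most $\frac12\sqrt d\,Lr+2Lr\le\delta$. ∎

## 3 Zeroth-Order Accelerated Tracking

### 3.1 Algorithm Design

As in contextual zooming [11], we refine a partition of the target set. Partition $\mathcal B$ into $P^m$ cubes of side $h_0=2B/P$, called cells of depth $0$. Every cell is partitioned into $2^m$ equal children, so a cell of depth $j$ has side $h_j=2^{-j}h_0$. Let $b_Q$ be the center of a cell $Q$.

Each cell runs a routine that queries $F_{b_Q}$. The routine advances by one query in each round assigned to the cell. In zeroth-order accelerated tracking (ZOAT), this routine is the accelerated method of Auslender and Teboulle [12].

**Algorithm 1 (ZOAT).** *Inputs:* integers $P\ge1$ and $J\ge0$.

1. Give each cell of depth $0$ the state $(x,z)=(x^\circ,x^\circ)$.
2. In round $t$, find the shallowest unfinished cell containing $b_t$, and play its next query.
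3. A cell $Q$ of depth $j\le J$ sets $\theta=2^{-j-1}$ and performs $32/\theta$ updates
$$
\tilde x=(1-\theta)x+\theta z,\qquad z^+=\mathcal P_{\mathcal X}\Big[z-\frac{g}{\theta L}\Big],\qquad x^+=(1-\theta)x+\theta z^+ .
$$
Here $g$ comes from Lemma 2, applied at $\tilde x$ with $b=b_Q$ and $\delta=h_j^2$. The cell is then finished, and every child inherits its final pair $(x,z)$.
4. A cell of depth $J+1$ plays its inherited point $x$ forever.

The children inherit $z$ as well as $x$. This lets all depths share one distance budget, which is the source of the square root in the next theorem.

### 3.2 Finite-Sample Analysis

**Theorem 1.** Suppose Assumptions 1–3 hold.

(a) Let $m=1$ and $T\ge2d$. With $J=\lceil\log_4(T/d)\rceil$ and $P=\lceil\sqrt{J+1}\rceil$, ZOAT satisfies
$$\mathcal R_T\le Cd\sqrt{\log(T/d)}.$$

(b) Let $m\ge2$ and $T\ge d$. With $J=\lceil\log_2(T/d)/(m+1)\rceil$ and $P=1$, it satisfies
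$$\mathcal R_T\le Cd^{2/(m+1)}T^{(m-1)/(m+1)}.$$

*Proof of Theorem 1.* Define the energy of a state in a cell $Q$ by
$$H=\Delta(x,b_Q)+\tfrac12L\theta^2\|z-x\|^2,$$
and let $\bar H(Q)$ be its average over the states from which $Q$ performs an update. The iterates of a cell do not depend on the target sequence, so $\bar H(Q)$ is defined whether or not $Q$ is ever finished. The following lemma is proved in Appendix A.

**Lemma 3.** A cell $Q$ of depth $j\le J$ contributes at most $Cd2^j(\bar H(Q)+h_j^2)$ to the regret. We have $\bar H(Q)\le C4^{-j}$, and the final point satisfies $\Delta(x,b_Q)\le C4^{-j}$. Moreover, if $Q_j(b)$ is the cell of depth $j$ containing $b$, then for every $b\in\mathcal B$,
$$
\sum_{j=0}^J4^j\bar H(Q_j(b))\le C\big(1+(J+1)h_0^2\big). \tag{2}
$$

By Lemmas 1(a) and 3, the cells of depth $J+1$ contribute at most $CT4^{-J}$.

Let $m=1$. There are $P2^j$ cells of depth $j$. With $b$ uniform on $\mathcal B$, the depths $0,\dots,J$ therefore contribute at most
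$$
CdP\ \mathbb E_b\sum_{j=0}^J\big(4^j\bar H(Q_j(b))+h_0^2\big)\le Cd\Big(P+\frac{J+1}{P}\Big)\le Cd\sqrt{J+1}. \tag{3}
$$
Since $T4^{-J}\le d$, this proves (a).

For $m\ge2$, each cell of depth $j$ contributes at most $Cd2^{-j}$. The total is at most $Cd2^{J(m-1)}+CT4^{-J}$, which gives (b). ∎

**Remark 1.** A constant target visits one cell at each depth, so the algorithm in (a) then has regret $O(d)$. Inequality (2) is a version, for a changing objective, of the summability of $k(f(x_k)-f^*)$ in strongly damped accelerated methods [13, 14].

## 4 Zeroth-Order Cutting-Plane Tracking

### 4.1 Algorithm Design

At great depth, the center-of-gravity method [15] needs far fewer iterations than acceleration. However, a centroid can have large loss. We therefore approach it along a segment from a good point, and stop as soon as the value rises above its starting level. The gradient at the stopping point still gives a valid cut through the centroid.

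**Algorithm 2 (zeroth-order cutting-plane tracking, ZOCT).** *Inputs:* $P$ and $J<J'\le\infty$.

Run Algorithm 1 at depths $0,\dots,J$. A cell $Q$ of depth $j\in(J,J']$ inherits a point $\bar x$, queries it, and sets $\epsilon=4^{-j}$ and $S=\mathcal X$. It repeats the following steps $\lceil3d\log(1/\epsilon)\rceil$ times, stopping early if $S$ becomes empty.

1. Let $w$ be the centroid of $S$. Put $s_1=\epsilon$ and $s_{i+1}=\min\{1,\,2s_i,\,s_i+\epsilon^{1/3}\}$.
2. Query $\bar x+s_i(w-\bar x)$ for $i=1,2,\dots$, until $s_i=1$ or the value of $F_{b_Q}$ exceeds $F_{b_Q}(\bar x)$. Call the last point $p$.
3. Obtain $g$ from Lemma 2 at $p$ with $\delta=\epsilon$. Replace $S$ by $\{u\in S:\langle g,u-w\rangle<0\}$.

The children inherit the best of the points $p$. If $J'<\infty$, cells of depth $J'+1$ play their inherited point forever.

### 4.2 Finite-Sample Analysis

**Theorem 2.** Suppose Assumptions 1–3 hold.

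(a) Let $m=1$ and $d\ge2$. With $J=\lceil4\log_2d\rceil$, $P=\lceil\sqrt{J+1}\rceil$ and $J'=\infty$, ZOCT satisfies
$$\sum_{t=1}^\infty\Delta(x_t,b_t)\le Cd\sqrt{\log d}.$$

(b) Let $m\ge2$ and $T\ge2$. With $P=1$, $J=0$ and $J'=\lceil(\log_2T)/(m+2/3)\rceil$, it satisfies
$$\mathcal R_T\le Cd^2\,T^{p_m}\log T,\qquad p_m=\frac{3m-4}{3m+2}.$$

*Proof of Theorem 2.* We first bound the contribution of one cell.

**Lemma 4.** A cell $Q$ of depth $j\in(J,J']$ returns a point of excess at most $(2L+2)4^{-j}$ for $b_Q$. It contributes at most $Cd^2j\,2^{-4j/3}$ to the regret.

*Proof of Lemma 4.* Write $F=F_{b_Q}$ and $\Delta=\Delta(\cdot,b_Q)$. In each repetition,
$$\langle\nabla F(p),w-p\rangle\ge0.$$
This is trivial if $p=w$. Otherwise $F(p)>F(\bar x)$, and $w-p$ is a positive multiple of $p-\bar x$, so it follows from convexity. Hence every point $u$ removed from $S$ satisfies
$$
F(u)\ge F(p)+\langle\nabla F(p),u-w\rangle\ge F(p)-2\epsilon .
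$$

By Grünbaum's theorem [16], a halfspace bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. The final set $S$ thus has volume less than $\epsilon^d\operatorname{vol}\mathcal X$. If $x^*$ minimizes $F$, some point of $x^*+\epsilon(\mathcal X-x^*)$ has therefore been removed. Its excess is at most $2L\epsilon$, which proves the first claim.

That claim does not depend on the quality of $\bar x$. Applying it, or Lemma 3, to the parent and using Lemma 1(a) gives $\Delta(\bar x)\le C\epsilon$.

Each walk in step 2 has at most $C\epsilon^{-1/3}$ points, and all but the last have excess at most $\Delta(\bar x)$. If $p$ is the first point, then $\Delta(p)\le\Delta(\bar x)+2L\epsilon$. Otherwise, since $s_i\le2s_{i-1}$, Lemma 1(b) applies at the preceding point and gives
$$\Delta(p)\le2\Delta(\bar x)+4L\epsilon^{2/3}.$$
By Lemmas 1(a) and 2, one repetition contributes at most $Cd\epsilon^{2/3}$. There are at most $Cdj$ repetitions. ∎

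For (a), the depths up to $J$ are covered by (3). The other depths contribute at most
$$
\sum_{j>J}P2^j\cdot Cd^2j\,2^{-4j/3}\le CPd^2\,2^{-J/4}\le CPd .
$$
For (b), the total is at most $Cd^2J'2^{J'(m-4/3)}+CT4^{-J'}$. Substituting $J'$ finishes the proof. ∎

### 4.3 Cumulative Cost and Constraint Violation

We now return to the unpenalized problem (1), whose optimal value is denoted by $\phi_0^*(b_t)$. The method of multipliers [17] feeds shifted targets to the tracker. This is allowed because the tracker tolerates adaptive targets.

**Corollary 1.** Suppose Assumptions 1 and 2 hold and $b_t\in[-1,1]^m$. Suppose that, for a known $\xi\in(0,1]$, each $b_t$ admits a point $x\in\mathcal X$ with $\phi(x)\le b_t-\xi\mathbf 1$. Put $Y=4/\xi$, $B=1+Y$ and $y_1=0$. Run either algorithm on the targets $b_t-y_t$, where
$$
\hat y_{t+1}=[y_t+\phi(x_t)-b_t]_+,\qquad y_{t+1}=\hat y_{t+1}\big/\max\{1,\|\hat y_{t+1}\|/Y\}.
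$$
If $\mathcal R_T$ is the regret on these shifted targets, then
$$
\sum_{t=1}^T\big(\phi_0(x_t)-\phi_0^*(b_t)\big)\le\mathcal R_T,\qquad
\Big\|\Big[\sum_{t=1}^T(\phi(x_t)-b_t)\Big]_+\Big\|\le Y+\frac{\mathcal R_T}{Y}.
$$
For $m=1$ and $d\ge2$, ZOCT makes both bounds $O(d\sqrt{\log d})$ for all $T$, with a constant depending only on $\xi$.

*Proof of Corollary 1.* Let $\Delta_t=\Delta(x_t,b_t-y_t)$. The loss of $x_t$ is $\phi_0(x_t)+\frac12\|\hat y_{t+1}\|^2$. Comparison with a solution of (1) gives
$$
\phi_0(x_t)+\tfrac12\|y_{t+1}\|^2\le\phi_0^*(b_t)+\tfrac12\|y_t\|^2+\Delta_t,
$$
which telescopes to the first bound.

Next, $\|[y_t-\xi\mathbf 1]_+\|\le Y-\xi$. Comparison with the Slater point therefore gives
$$\tfrac12\|\hat y_{t+1}\|^2\le\Delta_t+2+\tfrac12(Y-\xi)^2\le\Delta_t+\tfrac12Y^2.$$
Hence $\|\hat y_{t+1}-y_{t+1}\|\le\Delta_t/Y$. Summing $\phi(x_t)-b_t\le\hat y_{t+1}-y_t$ proves the second bound. ∎

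## 5 Lower Bounds

### 5.1 A Family of Hard Plants

Both lower bounds use plants in which different targets select different subproblems. Take
$$\mathcal X=\{(s,u/2):s\in\mathbb R^m,\ u\in\mathbb R^{d-m},\ \|s\|\le\tfrac12,\ \|u\|\le1\},$$
and let $\mathcal T=[0,\omega)^m$ with $\omega=1/(4m)$. The construction has three ingredients:

- a known matrix $D$ with $\|D\|\le1$;
- a known piecewise constant vector function $w$ on $\mathcal T$ with $\|w\|\le1$;
- an unknown convex $C^1$ function $q$, whose values, gradient and smoothness constant are bounded by a constant on the unit ball.

With $\mu$ ranging over probability measures on $\mathcal T$, define
$$
\psi(s,u)=\inf_\mu\Big\{\int\|\sigma\|^2d\mu+\Big\|s-\int\sigma\,d\mu\Big\|^2+\Big\|Du-\int w\,d\mu\Big\|^2\Big\},
$$
$$
\Psi_\tau(u)=\inf_\mu\Big\{\int\|\sigma-\tau\|^2d\mu+\Big\|Du-\int w\,d\mu\Big\|^2\Big\}.
$$
The plant is $\phi_0=\gamma\big(q(u)+\psi(s,u)-2\langle\mathbf 1,s\rangle\big)$ and $\phi=s$.

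**Lemma 5.** For a small constant $\gamma>0$, this plant satisfies Assumption 2. For $\tau\in\mathcal T$, let $b(\tau)=2\tau-2\gamma(\mathbf 1-\tau)\in\mathcal B$. Then, for all $x=(s,u/2)\in\mathcal X$ and $\|u'\|\le1$,
$$
\Delta(x,b(\tau))\ge\gamma\big(q(u)+\Psi_\tau(u)-q(u')-\|Du'-w(\tau)\|^2\big). \tag{4}
$$

*Proof.* The infimum of $\int\|\sigma\|^2d\mu$, for prescribed means of $\sigma$ and $w$, is a bounded convex function on a bounded domain. The function $\psi$ is its Moreau envelope, evaluated at $(s,Du)$. It is therefore convex and $2$-smooth, with bounded values and gradient on $\mathcal X$. This gives the first claim.

Put $y=2\gamma(\mathbf 1-\tau)\ge0$ and $x'=(2\tau,u'/2)$. We have $\frac12\|[a]_+\|^2\ge\langle y,a\rangle-\frac12\|y\|^2$ for all $a$, with equality at $a=y=\phi(x')-b(\tau)$. Hence $\Delta(x,b(\tau))\ge f(x)-f(x')$, where
$$f=\phi_0+\langle y,s\rangle=\gamma\big(q+\psi-2\langle\tau,s\rangle\big).$$
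Completing squares gives
$$
\psi-2\langle\tau,s\rangle+2\|\tau\|^2=\inf_\mu\Big\{\int\|\sigma-\tau\|^2d\mu+\Big\|s-\tau-\int\sigma\,d\mu\Big\|^2+\Big\|Du-\int w\,d\mu\Big\|^2\Big\}.
$$
At $x$, drop the middle term. At $x'$, take the point mass at $\tau$. ∎

### 5.2 Matching Lower Bounds

**Theorem 3.** For each $m$ there is $d_0$ such that the following hold for $d\ge d_0$.

(a) If $d\le T\le d^2$, then $\mathcal R_T^*\ge c\,d^{2/(m+1)}T^{(m-1)/(m+1)}$.

(b) If $m=1$ and $T\ge2d$, then $\mathcal R_T^*\ge c\,d\sqrt{\log\min\{T/d,d\}}$.

*Proof of Theorem 3.* Fix integers $N,J\ge1$. For $j=1,\dots,J$, partition $\mathcal T$ into $K_j=(N2^{j-1})^m$ cubes of side $h_j=\omega/(N2^{j-1})$, and put $K=\sum_jK_j$. A *level-$j$ target* is $b(\tau)$, where $\tau$ is the center of a uniformly random cube of level $j$.

**Proposition 1.** There is a constant $c_*>0$ with the following property. Suppose
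$$
h_1\le c_*/\sqrt J,\qquad K\le c_*16^{-J}d\,h_J. \tag{5}
$$
Then there is a random plant, satisfying Assumption 2 on an event $\mathcal G$, for which every algorithm has
$$\mathbb E\big[\Delta(x_t,b_t)\mathbf 1_{\mathcal G}\big]\ge c\,h_j^2$$
whenever $b_t$ is a level-$j$ target and $t\le T_j:=c_*d\,h_j^{-m-1}/\sqrt J$. Here the targets are drawn independently of each other and of the plant.

For (a), take $J=1$ and $N=\lceil C_1(T/d)^{1/(m+1)}\rceil$, with $C_1$ a large constant. Then $T_1\ge T$, and (5) holds if $T\le cd^2$. The regret is at least $cTh_1^2$, as claimed. Monotonicity in $T$ covers the remaining range.

For (b), let $\Lambda=\min\{T/d,d\}$. If $\Lambda$ is below a large constant, then (a) with $T=d$ suffices. Otherwise take $J=\lfloor(\log_2\Lambda)/10\rfloor$ and $N=\lceil C_1\sqrt J\rceil$. The second condition in (5) follows from $N^264^J\le cd$, which holds because $d\ge1024^J$. Also $T_J\le Cd\sqrt J\,4^J\le T$.

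Use level-$j$ targets in the rounds $T_{j-1}<t\le T_j$, where $T_0=0$. There are at least $T_j/2$ such rounds. The regret is therefore at least $c\sum_jT_jh_j^2\ge cd\sqrt J$. ∎

It remains to prove Proposition 1. Giving each level its own $d/J$ coordinates would lose a factor $J$. We instead let all levels share one unknown matrix of order about $d$. Its distribution is chosen so that each level stays hard even after the solutions of all other levels are revealed.

*Proof of Proposition 1.* Set
$$c_0=10^{-7},\qquad \eta_0=2^{-14}c_0,\qquad \eta=\eta_04^{-J},\qquad \rho^2=\frac{c_0}{36J},\qquad n=d-m-K,$$
and for each level put
$$
k_j=2\lceil dh_j/\rho\rceil,\qquad r_j=\frac{k_j}2-K+K_j,\qquad \alpha_j^2=\frac{\rho^2k_j}{d},\qquad\lambda_j=\frac{\alpha_j^2k_j}{d}.
$$
By (5), the ratios $k_1/d$ and $K/(\eta^2k_J)$ are as small as we wish when $c_*$ is small. In particular,
$$n\ge d/2,\qquad k_j/4\le r_j\le k_j/2,\qquad 4h_j^2\le\lambda_j\le16h_j^2.$$

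Draw positive definite matrices $W$ of order $n$ and $\Sigma_j$ of order $K_j$, together with $Z=[Z_1,\dots,Z_J]$, where $Z_j\in\mathbb R^{n\times K_j}$. Their joint density is proportional to
$$
(\det W)^Ke^{-\frac12\operatorname{tr}W(I+ZZ^\top)}\prod_{j=1}^J(\det\Sigma_j)^{k_j/2}e^{-\frac12\operatorname{tr}\Sigma_j}\det(I+Z_j^\top Z_j)^{-r_j/2}. \tag{6}
$$
Write $u=(a,v)$, with $a=(a_1,\dots,a_J)\in\mathbb R^K$ and $v\in\mathbb R^n$. Let $i_j(\sigma)$ index the cube of level $j$ containing $\sigma$. In Lemma 5, take
$$
q(u)=\frac1d\Big(\|v-Za\|_W^2+\sum_ja_j^\top\big(\Sigma_j-(1-\eta)k_jI\big)a_j\Big),
$$
$$
Du=\big(\sqrt{k_j/d}\;a_j\big)_j,\qquad w(\sigma)=\big(\sqrt{\lambda_j}\,e_{i_j(\sigma)}\big)_j .
$$
Each round reveals one value of $q$. The next two lemmas are proved in Appendices B and C.

**Lemma 6.** With probability at least $1-c_0/2$, the following event $\mathcal G$ holds: $\|v-Za\|_W^2\le Cd\|u\|^2$ for all $u$, and $\|\Sigma_j-k_jI\|\le\eta k_j$ for all $j$. Moreover, distinct columns $z,z'$ of $Z$ satisfy $\mathbb E\langle z,z'\rangle=0$, and each column $z$ of $Z_j$ satisfies $\mathbb E\|z\|^2\le8d/k_j$.

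**Lemma 7.** There is an absolute constant $c_1>0$ with the following property. Suppose an algorithm evaluates $q$ at most $c_1K_jd^2/k_j$ times, then receives an independent uniform index $i\le K_j$, and outputs $(a,v)$. With probability at least $c_0$,
$$\|v-Za\|_W^2+\|a_j-k_j\Sigma_j^{-1}e_i\|_{\Sigma_j}^2\ge c_0k_j.$$

On $\mathcal G$, $q$ is a positive semidefinite quadratic form of bounded norm, so Lemma 5 applies. Let $b_t=b(\tau)$, where $\tau$ is the center of cube $i$ at level $j$.

*The comparison point.* Let $u'=(a',Za')$ with $a'_l=\alpha_le_{i_l(\tau)}$. Then $Du'=w(\tau)$. Lemma 6 gives $\mathbb E\|u'\|^2\le9J\rho^2=c_0/4$, so $\|u'\|\le1$ with probability at least $1-c_0/4$. On $\mathcal G$,
$$q(u')\le2\eta\sum_l\lambda_l\le16\eta_0h_J^2.$$

*The played point.* Suppose $\mu$ puts mass $\pi$ outside cube $i$. Then $\int\|\sigma-\tau\|^2d\mu\ge\pi h_j^2/4$. Also, the $j$th block of $\int w\,d\mu$ lies within $\pi\sqrt{2\lambda_j}$ of $\sqrt{\lambda_j}e_i$. It follows that
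$$\frac{k_j}{d}\|a_j-\alpha_je_i\|^2\le256\,\Psi_\tau(u).$$
On $\mathcal G\cap\{\|u'\|\le1\}$, inequality (4) now gives
$$
\frac{\Delta(x_t,b_t)}{\gamma}\ge\frac{\|v-Za\|_W^2+k_j\|a_j-\alpha_je_i\|^2}{256\,d}-16\eta_0h_j^2. \tag{7}
$$

For small $c_*$, $T_j$ is within the budget of Lemma 7. Apply that lemma to $(a,v)/\alpha_j$. On $\mathcal G$, every vector $\tilde a$ satisfies
$$\|\tilde a-k_j\Sigma_j^{-1}e_i\|_{\Sigma_j}^2\le4k_j\|\tilde a-e_i\|^2+16\eta^2k_j.$$
So, when the event of Lemma 7 also holds, the numerator in (7) is at least $c_0\alpha_j^2k_j/8$. The three events hold together with probability at least $c_0/4$, and then $\Delta(x_t,b_t)\ge\gamma c_0h_j^2/1024$. ∎

### 5.3 Long Horizons

The walk in Algorithm 2 balances many cheap steps against one costly overshoot. The next theorem shows that this trade-off is unavoidable.

**Theorem 4.** Let $m\ge2$ and $d\ge m+2$. For all $T$ above a constant depending only on $m$,
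$$\mathcal R_T^*\ge c\,T^{\,p_m-4/(d-m-1)}.$$

*Proof of Theorem 4.* Let $n=d-m$, and let $N$ be a large integer. Partition $\mathcal T$ into $K=N^m$ cubes of side $h=\omega/N$. Put $\lambda=h^2/32$ and $M=\lceil\lambda^{-1/3}\rceil$. By monotonicity, it suffices to treat the horizons $T=KM=\Theta(N^{m+2/3})$.

For $r\le1$, a maximal $r$-separated subset of the unit sphere in $\mathbb R^n$ has at least $(2r)^{1-n}$ points. Indeed, balls of radius $2r$ around these points cover the shell $1-r\le\|u\|\le1+r$, whose volume is at least $2r$ times that of the unit ball.

Take $r=\frac12K^{-1/(n-1)}$, choose $r$-separated unit vectors $v_1,\dots,v_K$, and put $\bar\beta=r^2/8$. Define the depth $\delta_i(u)=1-\langle v_i,u\rangle$. On the unit ball, $\|u-v_i\|^2\le2\delta_i(u)$, so the caps $\{\|u\|\le1:\delta_i(u)<\bar\beta\}$ are disjoint.

Draw $\beta_1,\dots,\beta_K$ independently and uniformly from $(0,\bar\beta)$. In Lemma 5, take
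$$
q(u)=\sum_i[\beta_i-\delta_i(u)]_+^2,\qquad D=\sqrt\lambda\,I,\qquad w=\sqrt\lambda\,v_i\ \text{ on cube } i .
$$
Since the caps are disjoint, $q$ is $2$-smooth on the unit ball.

Let $\tau_i$ be the center of cube $i$. If $\mu$ has mass $\pi$ outside this cube, then
$$\int\|\sigma-\tau_i\|^2d\mu\ge8\lambda\pi,\qquad \Big\|Du-\int w\,d\mu\Big\|^2\ge\lambda\big(\|u-v_i\|^2-8\pi\big).$$
Thus $\Psi_{\tau_i}(u)\ge\lambda\delta_i(u)^2$. Taking $u'=(1-\beta_i)v_i$ in (4) gives
$$
\Delta(x,b(\tau_i))\ge\gamma\big(q(u)+\lambda(\delta_i(u)^2-\beta_i^2)\big). \tag{8}
$$

Use the targets $b(\tau_{i_t})$, with independent uniform indices $i_t$. Say that cap $i$ is *hit* at the first query with $\delta_i(u)<\beta_i$, and call $\beta_i-\delta_i(u)$ the overshoot. Fix all randomness except $\beta_i$. Up to and including the hit, the queries agree with those of a reference run in which $\beta_i=0$. There are two cases.

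*Case 1: at least $K/2$ caps are hit in expectation.* At most $K/8$ caps receive more than $8M$ queries. By comparison with the reference run, the probability that a given cap is hit within its first $8M$ queries, with overshoot at most $\bar\beta/(64M)$, is at most $1/8$. So, in expectation, at least $K/4$ distinct rounds have a larger overshoot.

By (8), each such round costs at least $\gamma\bar\beta^2((64M)^{-2}-\lambda)$. This is at least $c\bar\beta^2M^{-2}$ for large $N$. The expected regret is at least $c\bar\beta^2K/M^2\ge c\bar\beta^2\lambda T$.

*Case 2: fewer than $K/2$ caps are hit in expectation.* Since $i_t$ is independent of the past, cap $i_t$ has been hit before round $t$ with probability at most $1/2$. At most $K$ rounds contain a hit. By comparison with the reference run, the probability that cap $i_t$ is still unhit after round $t$ and $\delta_{i_t}(u_t)\le\beta_{i_t}+\bar\beta/4$ is at most $1/4$.

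Hence $\delta_{i_t}(u_t)>\beta_{i_t}+\bar\beta/4$ in at least $T/4-K\ge T/8$ rounds in expectation. By (8), the expected regret is again at least $c\bar\beta^2\lambda T$.

Finally, $\lambda T=\Theta(T^{p_m})$ and $\bar\beta^2\ge cT^{-4/(n-1)}$. ∎

Theorems 1–4 together give Table 1. For $m\ge2$ we have $p_m\ge1/4$, so the regret is unbounded whenever $d\ge m+18$.

## 6 Conclusions

With exact measurements and a quadratic violation penalty, a smooth convex plant with one constraint can follow every target sequence at a finite total price. For large $d$, the optimal price is $\Theta(d\sqrt{\log d})$. With two or more constraints and $d\ge m+18$, the price grows polynomially with the horizon.

Three questions remain open:

1. For $m\ge2$ and $T>d^2$, the upper and lower bounds do not match exactly.
2. Corollary 1 controls signed sums. We do not show that it is optimal, and we do not bound $\sum_t\|[\phi(x_t)-b_t]_+\|$.
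3. The algorithms use arbitrarily small finite differences, and their tolerance to measurement noise is not analyzed.

## References

[1] Y. Zhou, R. Jin, S. Gao, J. Wang, and J. Song. A zeroth-order extra-gradient method for black-box constrained optimization. arXiv:2506.20546, 2025.

[2] Z. Zhang and G. Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807, 2022.

[3] V. Abronin, A. Gasnikov, and D. Dvinskikh. Gradient-free methods for stochastic convex optimization with stochastic functional constraints. arXiv:2609.35946, 2026.

[4] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

[5] W. Wu et al. Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728, 2026.

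[6] T. Chen and G. B. Giannakis. Bandit convex optimization for scalable and dynamic IoT management. *IEEE Internet of Things Journal*, 6(1), 2019.

[7] A. Akhavan, K. Lounici, M. Pontil, and A. B. Tsybakov. A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714, 2024.

[8] A. P. Vinod, A. Israel, and U. Topcu. On-the-fly control of unknown nonlinear systems with sublinear regret. arXiv:2206.11103, 2022.

[9] A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.

[10] J. Mao, R. Paes Leme, and J. Schneider. Contextual pricing for Lipschitz buyers. *NeurIPS*, 2018.

[11] A. Slivkins. Contextual bandits with similarity information. *Journal of Machine Learning Research*, 15, 2014.

[12] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 16(3), 2006.

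[13] A. Chambolle and C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *Journal of Optimization Theory and Applications*, 166, 2015.

[14] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method. *Journal of Machine Learning Research*, 17, 2016.

[15] A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6, 1965.

[16] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

[17] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1(2), 1976.

[18] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[19] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

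[20] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53(2), 2011.

# Appendices

## A Proof of Lemma 3

Fix a cell $Q$ of depth $j$, and write $F=F_{b_Q}$, $\Delta=\Delta(\cdot,b_Q)$ and $\kappa=\frac12L\theta^2\|z-x\|^2$. Let $\ell$ be the linearization of $F$ at $\tilde x$. Smoothness and convexity give
$$F(x^+)\le(1-\theta)F(x)+\theta\ell(z^+)+\tfrac12L\theta^2\|z^+-z\|^2.$$
For $u\in\mathcal X$, the projection step gives
$$\langle g,z^+-u\rangle\le\tfrac12\theta L\big(\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2\big).$$
Since $\ell(z^+)\le F(u)+\langle g,z^+-u\rangle+2\delta$, we obtain
$$
\Delta(x^+)\le(1-\theta)\Delta(x)+\theta\Delta(u)+\tfrac12L\theta^2\big(\|z-u\|^2-\|z^+-u\|^2\big)+2\theta\delta. \tag{9}
$$
Take $u=x$ and use $z^+-x^+=(1-\theta)(z^+-x)$. This gives
$$
H^++\theta\kappa^+\le H+2\theta\delta. \tag{10}
$$

*Energy along a branch.* Fix $b\in\mathcal B$, let $Q=Q_j(b)$, and let $u$ minimize $F_b$. The same $u$ is used at every depth. By Lemma 1(a), $\Delta(u)\le mh_j^2$. Let
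$$\zeta_j=\|z_{\rm start}-u\|^2-\|z_{\rm end}-u\|^2.$$
Summing (9) and (10) over the $32/\theta$ updates gives
$$
\theta\sum\Delta(x)\le\Delta(x_{\rm start})+32\Delta(u)+64\delta+\tfrac12L\theta^2\zeta_j,\qquad
\theta\sum\kappa\le\kappa_{\rm start}+H_{\rm start}+64\delta,
$$
where both sums run over the states before the updates. Adding them and dividing by $32$ yields
$$
\bar H(Q)\le\tfrac1{16}H_{\rm start}+Ch_j^2+\tfrac1{64}L\theta^2\zeta_j .
$$

By (10), $H_{\rm end}\le\bar H(Q)+64\delta$. By Lemma 1(a), and because $\theta$ decreases with depth, $H_{\rm start}$ is at most $mh_j^2$ plus twice the parent's final energy. At depth $0$ it is at most $2L$. Thus $A_j=4^j\bar H(Q_j(b))$ satisfies
$$
A_j\le\tfrac12A_{j-1}+Ch_0^2+\tfrac{L}{256}\zeta_j,\qquad A_{-1}:=L .
$$
Since $\zeta_j\le4$, we get $A_j\le C$, and hence $H_{\rm end}\le C4^{-j}$. Since $z$ is inherited, the $\zeta_j$ telescope and $\sum_j\zeta_j\le4$. Summing the recursion proves (2).

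*Loss of the queries.* We claim that $x-\theta(z-x)\in\mathcal X$ at every state. This holds initially, and it is preserved when $\theta$ is halved. After an update,
$$x^+-\theta(z^+-x^+)=x+\theta^2(z^+-x)\in\mathcal X.$$
Lemma 1(b) therefore gives $\Delta(\tilde x)\le2H$. By Lemmas 1(a) and 2, each of the $d+1$ queries of an update has excess at most $4H+Ch_j^2$ for every target in $Q$. Summing over the $64\cdot2^j$ updates completes the proof. ∎

## B Proof of Lemma 6

Let $\mathcal W_n(k)$ be the law on positive definite matrices of order $n$ with density proportional to $(\det A)^{k/2}e^{-\operatorname{tr}A/2}$. We use the following standard facts [18, 19].

- It is the law of $G^\top G$, where $G$ is a standard Gaussian $\nu\times n$ matrix with $\nu=n+k+1$.
- For $A\sim\mathcal W_n(k)$, we have $\mathbb EA^{-1}=I/k$ and $1/(A^{-1})_{ii}\sim\chi^2_{k+2}$.
- For a standard Gaussian $\nu\times n$ matrix with $\nu\ge n$, each of the bounds $\sigma_{\max}\le\sqrt\nu+\sqrt n+t$ and $\sigma_{\min}\ge\sqrt\nu-\sqrt n-t$ fails with probability at most $e^{-t^2/2}$. Also, $\mathbb E\sigma_{\max}^2\le(\sqrt\nu+\sqrt n)^2+1$.

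Under (6), given $Z$, the matrix $\tilde W=(I+ZZ^\top)^{1/2}W(I+ZZ^\top)^{1/2}$ has law $\mathcal W_n(2K)$. The quadratic form $\|v-Za\|_W^2$ has norm $\|\tilde W\|$, whose mean is at most $7d$. By Markov's inequality, the first condition in $\mathcal G$ holds with probability at least $1-c_0/4$.

Next, $\Sigma_j\sim\mathcal W_{K_j}(k_j)$. Since $K_j+1\le\eta^2k_j/100$, the choice $t=\eta\sqrt{k_j}/10$ shows that the second condition fails with probability at most $2Je^{-\eta^2k_J/200}$. This is at most $c_0/4$, because $J\le K$ and $K/(\eta^2k_J)$ is small.

Integrating out $W$ and the $\Sigma_j$ shows that $Z$ has density
$$
p(Z)\propto\det(I+Z^\top Z)^{-(2K+n+1)/2}\prod_j\det(I+Z_j^\top Z_j)^{-r_j/2}.
$$
The first factor is an integrable matrix $t$ kernel. Since $\det(I+Z_j^\top Z_j)\ge1+\|Z_j\|_F^2$ and $r_j\ge4$, the density (6) is normalizable and $Z$ has finite fourth moments. The density $p$ is invariant under changing the sign of one column, which gives $\mathbb E\langle z,z'\rangle=0$. It is also invariant under permuting the columns within a level.

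Integrate by parts against the vector field that moves $Z_j$ in the direction $(I+ZZ^\top)Z_j$ and fixes the other blocks. The fourth moments justify this. The divergence of the field is
$$K_j(n+\|Z\|_F^2)+(n+1)\|Z_j\|_F^2.$$
Along the field, $\frac12\log\det(I+Z^\top Z)$ has derivative $\|Z_j\|_F^2$, and $\frac12\log\det(I+Z_j^\top Z_j)$ has derivative
$$\operatorname{tr}\big[(I+Z_j^\top Z_j)^{-1}Z_j^\top(I+ZZ^\top)Z_j\big]\ge\|Z_j\|_F^2.$$
Therefore
$$r_j\,\mathbb E\|Z_j\|_F^2\le K_j\big(n+\mathbb E\|Z\|_F^2\big).$$
Since $\sum_jK_j/r_j\le1/2$, summing gives $\mathbb E\|Z\|_F^2\le n$. Each column of $Z_j$ then has second moment at most $2n/r_j\le8d/k_j$. ∎

## C Proof of Lemma 7

A linear measurement of a symmetric matrix $A$ is a value $\operatorname{tr}(MA)$ for a chosen matrix $M$. We reduce Lemma 7 to the following statement, proved in Appendix D.

**Lemma 8.** There is an absolute constant $c_2>0$ with the following property. Let $A\sim\mathcal W_n(k)$, with $4\le k\le c_2n$ and $1\le K\le k$. Suppose a randomized algorithm makes at most $c_2Kn^2/k$ adaptive linear measurements of $A$ and outputs $w_1,\dots,w_K$. For an independent uniform index $i\le K$,
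$$\Pr\big[\|w_i-A^{-1}e_i\|_A^2\ge c_0/k\big]\ge c_0.$$

*Isolating one level.* Reveal $(\Sigma_l,Z_l)$ for all $l\ne j$, and put $v'=v-\sum_{l\ne j}Z_la_l$. An evaluation of $q$ is then a linear measurement of the matrix of the form $\|a_j\|_{\Sigma_j}^2+\|v'-Z_ja_j\|_W^2$, namely
$$
A=\begin{pmatrix}\Sigma_j+Z_j^\top WZ_j&-Z_j^\top W\\-WZ_j&W\end{pmatrix}.
$$
The map $(\Sigma_j,Z_j,W)\mapsto A$ is a bijection onto the positive definite cone, with Jacobian $(\det W)^{K_j}$. With $E=[e_1,\dots,e_{K_j}]$, we have
$$
\det A=\det\Sigma_j\det W,\qquad A^{-1}E=\begin{pmatrix}I\\Z_j\end{pmatrix}\Sigma_j^{-1}.
$$
Thus the quantity in Lemma 7 equals $\|\tilde u-k_jA^{-1}e_i\|_A^2$, where $\tilde u=(a_j,v')$. By (6), the conditional density of $A$ is proportional to
$$
(\det A)^{K-K_j}\det(E^\top A^{-2}E)^{-r_j/2}e^{-\frac12\operatorname{tr}\Gamma A},\qquad\Gamma=\operatorname{diag}\Big(I,\ I+\sum_{l\ne j}Z_lZ_l^\top\Big).
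$$

*Removing the middle factor.* Let $(A^2)_{22}$ be the lower right $n\times n$ block of $A^2$. Given $A$, draw a matrix $V$ with $r_j$ independent columns. Their first $K_j$ coordinates are zero, and the remaining coordinates are centered Gaussian with covariance $((A^2)_{22})^{-1}$.

Jacobi's identity gives $\det\big((A^2)_{22}\big)=(\det A)^2\det(E^\top A^{-2}E)$. The joint density of $(A,V)$ is therefore proportional to
$$
(\det A)^{k_j/2}\,e^{-\frac12\operatorname{tr}\Gamma A}\,e^{-\frac12\|AV\|_F^2}.
$$
Now reveal $V$ and $AV$, so that the last factor becomes constant.

*Reduction to a Wishart matrix.* Let $O$ be an orthonormal basis matrix of $(\operatorname{range}V)^\perp$ whose first columns are $E$. Then
$$
A=OSO^\top+AV(V^\top AV)^{-1}V^\top A,\qquad S=(O^\top A^{-1}O)^{-1}.
$$
The second term is known and positive semidefinite. The Schur complement $S$ ranges over all positive definite matrices, and $\det A$ is a known multiple of $\det S$.

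Put $\Gamma'=O^\top\Gamma O$. Conditionally on everything revealed, $S'=\Gamma'^{1/2}S\Gamma'^{1/2}$ has law $\mathcal W_{n'}(k_j)$, where $n'=n+K_j-r_j\ge d/4$. Each measurement of $A$ is simulated by one measurement of $S'$. Since $\Gamma'e_i=e_i$ for $i\le K_j$,
$$
\|\tilde u-k_jA^{-1}e_i\|_A^2\ge\|O^\top\tilde u-k_jS^{-1}e_i\|_S^2=k_j^2\,\big\|k_j^{-1}\Gamma'^{-1/2}O^\top\tilde u-S'^{-1}e_i\big\|_{S'}^2 .
$$
The algorithm determines an output for every possible index $i$. Applying Lemma 8 to $S'$ finishes the proof. ∎

## D Proof of Lemma 8

The first step compares the posterior mean of a Wishart matrix with the posterior mean of its inverse. This approach, including a trace identity on affine slices, is due to Dorn et al. [4]. The last step is a randomized range-finder argument in the style of [20]. Put $\vartheta=n/k=\mathbb E\operatorname{tr}A^{-1}$.

*Step 1: uncertainty after at most $n^2/4$ measurements.* Let $\mathcal H$ consist of the random seed and the answers. Given $\mathcal H$, the density of $A$ is its prior density $p$, restricted to the affine subspace of consistent matrices and normalized. This follows by orthonormalizing the measurements and applying Fubini's theorem one answer at a time. The subspace has dimension $n_{\mathcal H}\ge n^2/4$.

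Let $\bar A=\mathbb E[A\mid\mathcal H]$ and $G=\mathbb E[A^{-1}\mid\mathcal H]-\bar A^{-1}$. Operator convexity of the inverse gives $G\succeq0$.

Since $k\ge4$, the density $p$ extended by zero is $C^1$, and it decays exponentially. The divergence of $(A-\bar A)p(A)$ thus integrates to zero over the subspace. This gives
$$n_{\mathcal H}+\tfrac k2\,\mathbb E\big[\operatorname{tr}A^{-1}(A-\bar A)\mid\mathcal H\big]=0,$$
that is, $\operatorname{tr}(\bar AG)=2n_{\mathcal H}/k$. As $\mathbb E\|\bar A\|\le\mathbb E\|A\|\le7n$, Jensen's inequality yields
$$
\mathbb E\operatorname{tr}G\ge\frac{n^2}{2k}\,\mathbb E\frac1{\|\bar A\|}\ge\frac{\vartheta}{14}. \tag{11}
$$

*Step 2: repeating a good algorithm.* Suppose the conclusion of the lemma fails. With $K$ more measurements, replace $w_i$ by $0$ whenever $w_i^\top Aw_i>2w_i^\top e_i$. The new squared error is the minimum of the old one and $(A^{-1})_{ii}$. Since $\mathbb E[((A^{-1})_{ii})^2]\le2/k^2$, its mean is at most
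$$(c_0+\sqrt{2c_0})/k\le10^{-3}/k.$$

Let $r=400k$, and let $R$ be a multiple of $K$ in $[400r,800r]$. Draw a standard Gaussian matrix $\Xi\in\mathbb R^{n\times R}$, and split it into blocks of $K$ columns. Each block can be written as $O[e_1,\dots,e_K]S$. Here $O$ is Haar orthogonal, $S$ is symmetric and independent of $O$, and $\mathbb ES^2=nI$.

For each block, run the algorithm on $O^\top AO$, which has law $\mathcal W_n(k)$ independently of $(O,S)$. Multiply its output matrix by $O$ on the left and by $S$ on the right. Together, these runs produce $U\in\mathbb R^{n\times R}$ such that $\mathcal E=A^{1/2}U-A^{-1/2}\Xi$ satisfies
$$\mathbb E\|\mathcal E\|_F^2\le10^{-3}R\vartheta.$$
Finally, measure $U^\top AU$. The total number of measurements is at most $c_2Rn^2/k+R+R^2$, which is at most $n^2/4$ for small $c_2$. So (11) applies, with $\Xi$ included in the seed.

*Step 3: a contradiction.* The matrix $M=U(U^\top AU)^\dagger U^\top$ is determined by $\mathcal H$, and $U^\top\bar AU=U^\top AU$. Hence $M\preceq\bar A^{-1}$, and
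$$
\mathbb E\operatorname{tr}G\le\mathbb E\operatorname{tr}(A^{-1}-M)=\mathbb E\min_Y\|A^{-1/2}-A^{1/2}UY\|_F^2 .
$$
Let $\Pi$ project onto the eigenvectors of the $r$ smallest eigenvalues of $A$. For $Y=\Xi^\top\Pi/R$, the residual is
$$
A^{-1/2}(I-\Pi)+A^{-1/2}\big(I-\Xi\Xi^\top/R\big)\Pi-\mathcal E\,\Xi^\top\Pi/R .
$$
We bound the squared Frobenius norms of the three terms.

- By eigenvalue interlacing, the first is at most the trace of the inverse of a principal submatrix of order $n-r$. That submatrix has law $\mathcal W_{n-r}(k+r)$, so the mean is at most $n/(k+r)\le\vartheta/400$.
- By the Gaussian fourth-moment formula, the second has mean at most $(r+1)\vartheta/R\le\vartheta/200$.
- Given $A$, we have $\|\Xi^\top\Pi\|\le3\sqrt R$ except with probability $e^{-R/2}$. When this bound holds, the third is at most $9\|\mathcal E\|_F^2/R$. When it fails, we use $Y=0$ instead.

Consequently,
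$$
\mathbb E\operatorname{tr}G\le\Big(3\big(\tfrac1{400}+\tfrac1{200}+\tfrac9{1000}\big)+e^{-R/2}\Big)\vartheta<\frac{\vartheta}{14},
$$
which contradicts (11). ∎
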